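\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hR}{\widehat R}
\newcommand{\tO}{\widetilde O}
\newcommand{\os}{o_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Cube-Root Law for Leave-One-Out Cross-Validation\\ in High-Dimensional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leave-one-out cross-validation estimates the risk of smooth, strongly convex regression estimators at the rate $n^{-1/2}$, even when the number of features is proportional to the sample size $n$. Least absolute deviations and quantile regression have neither property, and it was recently conjectured that for these estimators the rate drops to $n^{-1/3}$. We prove this cube-root law, with exact constants, for Gaussian design and Gaussian noise. We first show that a small linear perturbation moves the solution of the underlying random linear program by a distance proportional to the $2/3$ power of its size. This determines the $L_2$-stability of the estimator and the correlation between its held-out losses. We obtain the asymptotic mean squared error of cross-validation for every fixed fold size, every quantile level and every aspect ratio in $(0,1)$. As a consequence, the usual standard error of leave-one-out is too small by a factor of order $n^{1/6}$.
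\end{abstract}

\section{Introduction}

A basic task in statistical learning is to estimate the risk of a fitted model from the data used to fit it. Consider a sample $S=\{(x_i,y_i)\}_{i\in[n]}$ of independent observations from the linear model
\[
y_i=\ip{x_i}{\beta^\star}+\epsilon_i,\qquad x_i\sim\mathcal N(0,I_p),\quad \epsilon_i\sim\mathcal N(0,1),
\]
with $\epsilon_i$ independent of $x_i$. We work in the proportional regime: $\kappa:=p/n$ lies in $[\kappa_0,1-\kappa_0]$ for a fixed $\kappa_0>0$, and $n\to\infty$. Quantile regression~\citep{koenker1978}, here without penalty or intercept, computes
\begin{equation}\label{eq:fit}
\hb:=\argmin_{\beta\in\R^p}F(\beta),\qquad F(\beta):=\sum_{i=1}^n\rho(y_i-\ip{x_i}{\beta}),\qquad \rho(r):=\max\{br,-ar\}.
\end{equation}
The slopes $a,b>0$ affect $\hb$ only through the fixed quantile level $\tau=b/(a+b)$. The case $a=b$ is least absolute deviations. Given a test loss $\ell:\R\to\R$, the quantity to be estimated is $R(\hb)$, where
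\[
R(\beta):=\E_{(x,y)}\,\ell(y-\ip{x}{\beta}).
\]

Let $\hb_{-I}$ be the fit without the observations indexed by $I$. For a fold size $J$, take $K=\lfloor n/J\rfloor$ disjoint sets $I_1,\dots,I_K\subset[n]$ of size $J$. The cross-validation estimate is
\[
\hR_J:=\frac1{KJ}\sum_{k=1}^K\sum_{i\in I_k}\ell\big(y_i-\ip{x_i}{\hb_{-I_k}}\big),
\]
and $\hR_1$ is the leave-one-out estimate. It is common to attach to $\hR_1$ the standard error that it would have if its $n$ terms were independent. We show that for the estimator~\eqref{eq:fit} this does not even give the right power of $n$.

\subsection{Prior Results}

The accuracy of leave-one-out has long been studied through the stability of the learning algorithm~\citep{rogers1978,devroye1979,bousquet2002}. The notion relevant here is mean-square, or $L_2$, stability~\citep{kale2011}. Suppose that deleting one training point changes the loss at an independent test point by at most $\gamma_n$ in $L_2$. \citet[Section~5]{bousquet2020} gave a decoupling argument showing that stable, conditionally centered terms are weakly correlated, and \citet[Lemma~5]{yuan2022} formulated it with $L_2$ norms of the increments. Applied to held-out losses with bounded second moments, it gives
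\begin{equation}\label{eq:stab}
\big\|\hR_1-R(\hb)\big\|_{L_2}\lesssim\gamma_n+n^{-1/2}.
\end{equation}
For smooth and strongly convex objectives, one observation moves the fit by order $n^{-1/2}$ in the proportional regime. Correspondingly, \citet{rad2020} bound the mean squared error of leave-one-out by $O(1/n)$ for such objectives.

The objective in~\eqref{eq:fit} is piecewise linear, so arguments based on its Hessian are unavailable. The first-order theory of high-dimensional M-estimation~\citep{elkaroui2013,donoho2016,thrampoulidis2018} describes the limit of $\|\hb-\beta^\star\|$. It does not resolve the vanishing distance between two fits whose samples differ in one point. Moreover, \eqref{eq:stab} is only an upper bound. Even an exact value of $\gamma_n$ would not show that leave-one-out is inaccurate.

The closest work is the preprint \emph{The Variance of Cross-Validation in the Proportional Regime: Exact Laws and Critical Learners}~\citep{vcv}. It studies $K$-fold cross-validation, and notes that its bound carries a factor $K$ and gives nothing at $K=n$. Its Conjecture~34 (Section~7.5) concerns leave-one-out for an unpenalized two-slope training loss with isotropic Gaussian design and Gaussian noise, which is the setting above. The predictions made there are that one point moves the fit by order $n^{-1/3}$, that the error of leave-one-out has order $n^{-1/3}$, and that the naive standard error is too small by a factor of order $n^{1/6}$. They are supported by a heuristic derivation and by simulations, and are stated without proof.

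\medskip
\noindent\textbf{Open problem.} Does leave-one-out cross-validation of the estimator~\eqref{eq:fit} have error of exact order $n^{-1/3}$?

\subsection{Overview of Our Results}

We answer the question affirmatively and prove all three predictions.

\medskip
\noindent\textbf{Observations as linear perturbations.} An added observation $(x,y)$ acts on the fit like a linear term $-t\ip{x}{\beta}$ in the objective, where $t$ is its dual variable. We therefore study the minimizer of $F(\beta)-\ip f\beta$ as a function of $f$. The effect of interest changes the objective by $O(1)$, whereas the optimal value is of order $n$ and Gaussian concentration controls it only to order $\sqrt n$. To reach the required precision, we first condition on the exact primal and dual solutions, and then apply a Gaussian comparison inequality to the increment of the objective. The conditional problem is governed by roughly $n^{2/3}$ observations that are about to enter or leave the interpolated set.

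\medskip
\noindent\textbf{Main results.}
\begin{itemize}[leftmargin=*]
\item \emph{Exact stability.} Theorem~\ref{thm:stability} identifies $n^{1/3}\|\hb-\hb_{-I}\|$, up to a vanishing error, as an explicit function of the held-out residuals.
\item \emph{Exact mean squared error.} For every fixed $J$, Theorem~\ref{thm:mse} gives an explicit $V_J$ such that
\[
\E\big(\hR_J-R(\hb)\big)^2=(V_J+o(1))\,n^{-2/3}.
\]
The constant is positive for the squared, absolute, pinball and Huber test losses.
\item \emph{Consequences for risk assessment.} The leave-one-out error is at least $cn^{-1/3}$ with probability bounded away from zero, while the naive standard error has order $n^{-1/2}$ (Corollary~\ref{cor:se}). An estimate computed from a single fit has error $n^{-1/2}$ up to logarithms (Corollary~\ref{cor:plugin}).
\end{itemize}
The exponent $1/3$, and its explanation by the response of the fit to one point, are due to the preprint cited above. That preprint also proposes a constant. Our constants are derived independently, in our own normalization, and we have not matched the two expressions.

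\section{The Cube-Root Law for Cross-Validation}\label{sec:main}

\subsection{Preliminaries and a Key Lemma}

\textbf{Notation.} By translation equivariance we take $\beta^\star=0$. We write $X$ for the matrix with rows $x_i^\top$, $\|\cdot\|$ for the Euclidean norm, $G$ for a standard normal variable, and $\phi$ and $\phi_n$ for the standard normal densities on $\R$ and $\R^n$. Put $\sigma(\beta):=\sqrt{1+\|\beta\|^2}$, so that $R(\beta)=\E\,\ell(\sigma(\beta)G)$.

We scale the training loss, keeping $\tau$ fixed, so that
\[
\PP(G\in U)=\kappa,\qquad U:=[-a,b].
\]
Then $\rho(r)=\max_{u\in U}ur$. Let $\psi$ be the projection of $\R$ onto $U$, and define
\begin{equation}\label{eq:constants}
q:=\E\,\psi(G)^2,\qquad s:=\sqrt{\frac{\kappa}{\kappa-q}},\qquad
\vartheta:=\frac{\phi(a)+\phi(b)}{3\sqrt{2\pi}},\qquad A:=\frac{s}{(2\vartheta)^{1/3}}.
\end{equation}
Gaussian integration by parts gives $\kappa=\E[G\psi(G)]>q$. The numbers $a$, $b$, $q$, $s-1$, $\vartheta$ and $A$ depend only on $\kappa$ and $\tau$, and stay in a compact subset of $(0,\infty)$.

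An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$. We write $Y=\os(a_n)$ if, for every fixed $\varepsilon>0$, $|Y|\le\varepsilon a_n$ w.o.p. We write $Y=\tO(a_n)$ if $|Y|\le a_n(\log n)^C$ w.o.p.\ for some constant $C$. A vector $f\in\R^p$ is \emph{admissible} if $\|f\|\le C_0\sqrt p$, where $C_0$ is an arbitrary fixed constant. Positive constants $c,C$ may depend on $\kappa_0,\tau,\ell,J,C_0$, and all statements are for sufficiently large $n$.

\begin{definition}[Regular test loss]
A function $\ell$ is regular if it is continuous, is continuously differentiable outside a finite set, and satisfies $|\ell'(z)|\le C(1+|z|)^C$ outside that set.
\end{definition}

For $f\in\R^p$, let $F_f(\beta):=F(\beta)-\ip f\beta$, and let $\beta(f)$ be the least-norm minimizer of $F_f$ over $\{\|\beta\|\le n\}$. The constraint only ensures that $\beta(f)$ is always defined. For admissible $f$ it is w.o.p.\ inactive, and in particular $\beta(0)=\hb$ w.o.p. The next lemma describes the map $f\mapsto\beta(f)$. It is proved in Appendix~\ref{app:key}.

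\begin{lemma}\label{lem:key}
The following hold uniformly over deterministic admissible vectors $f,f',k$.
\begin{enumerate}[label=(\alph*)]
\item $\sigma(\beta(f))=s+\tO(n^{-1/2})$.
\item $n^{1/3}\|\beta(f')-\beta(f)\|=A\,\big(\|f'-f\|^2/p\big)^{1/3}+\os(1)$.
\item $\ip{k}{\beta(f)-\beta(0)}=s\ip kf/p+\os(1)$.
\item For every $\varepsilon\in(0,1]$ there is $\varepsilon'>0$ such that, w.o.p., $F_f(\beta(f)+v)-F_f(\beta(f))\ge\varepsilon'$ for all $v$ with $\|v\|=\varepsilon n^{-1/3}$.
\end{enumerate}
They also hold, with the same constants~\eqref{eq:constants}, for a sample of size $n-O(1)$.
\end{lemma}

\begin{remark}
By uniformity, the lemma applies to random vectors that are independent of the sample and w.o.p.\ admissible. Part~(c) says that the response along a fixed direction is linear at the scale $n^{-1/2}$, as it is for a smooth loss. Part~(b) says that the total displacement is much larger and is not linear.
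\end{remark}

\subsection{Main Results}

Our first theorem gives the effect of deleting a fold. Its proof is in Appendix~\ref{app:stability}.

\begin{theorem}\label{thm:stability}
Fix $J\ge1$, and let $I\subset[n]$ have size $J$. For $i\in I$ let $G_i:=(y_i-\ip{x_i}{\hb_{-I}})/\sigma(\hb_{-I})$; these variables are independent and standard normal. Then
\[
n^{1/3}\|\hb-\hb_{-I}\|=A\Big(\sum_{i\in I}\psi(G_i)^2\Big)^{1/3}+\os(1),
\]
and the error term tends to zero in $L_m$ for every finite $m$. In particular,
\[
\E\|\hb-\hb_{-\{1\}}\|^2=\big(A^2\,\E|\psi(G)|^{4/3}+o(1)\big)\,n^{-2/3}.
\]
\end{theorem}

Together with~\eqref{eq:stab}, this bounds the error of leave-one-out by $O(n^{-1/3})$. Our main theorem shows that no cancellation improves the rate. For independent standard normal variables $G_1,\dots,G_J$, put
\begin{equation}\label{eq:TN}
T:=\frac1J\sum_{j=1}^J\ell'(sG_j)\,\psi(G_j),\qquad N:=\sum_{j=1}^J\psi(G_j)^2,
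\end{equation}
and let $(T',N')$ be an independent copy of $(T,N)$.

\begin{theorem}\label{thm:mse}
For every regular test loss and every fixed fold size $J\ge1$,
\[
n^{2/3}\,\E\big(\hR_J-R(\hb)\big)^2=V_J+o(1),\qquad
V_J:=\frac{2A^2}{3}\,\E\left[\frac{TT'}{(N+N')^{1/3}}\right].
\]
If $\ell$ is nonconstant and $z\ell'(z)\ge0$ wherever the derivative exists, then $cJ^{-1/3}\le V_J\le CJ^{-1/3}$ with $c,C>0$ independent of $J$ and $n$.
\end{theorem}

\begin{proof}[Proof in sketch]
The mean squared error is essentially the correlation between the centered losses of two folds. The decoupling argument behind~\eqref{eq:stab} expresses it through the effect of each fold on the predictions for the other. We evaluate this expression instead of bounding it. To leading order it is a weighted average of $\tr(M_tM_{t'})$, where $M_t=\E_x[\beta(tx)x^\top]$ and $x$ is standard Gaussian. The matrix $M_t$ is symmetric because $\beta(\cdot)$ is a gradient. Hence the trace is the derivative at $\varrho=0$ of $\E\ip{\beta(tx)}{\beta(t'x')}$, where $x$ and $x'$ have correlation $\varrho$. Lemma~\ref{lem:key}(b) determines this derivative by polarization. The full proof is in Appendix~\ref{app:mse}.
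\end{proof}

\begin{remark}
For leave-one-out the constant is a two-dimensional Gaussian integral:
\[
V_1=\frac{2s^2}{3}\left(\frac{3\sqrt{\pi/2}}{\phi(a)+\phi(b)}\right)^{2/3}
\E\left[\frac{\ell'(sG_1)\psi(G_1)\;\ell'(sG_2)\psi(G_2)}{\big(\psi(G_1)^2+\psi(G_2)^2\big)^{1/3}}\right].
\]
\end{remark}

\begin{remark}
By Lemma~\ref{lem:key}(a), the theorem is unchanged if the target $R(\hb)$ is replaced by $\E R(\hb)$ or by $\E\,\ell(sG)$. Predictions are invariant under invertible linear changes of the features, so it holds for every nonsingular feature covariance. A noise level $\varsigma\ne1$ is covered by replacing $\ell$ with $\ell(\varsigma\,\cdot)$.
\end{remark}

\section{Implications for Risk Assessment}\label{sec:implications}

Throughout this section $\ell$ is regular and nonconstant, with $z\ell'(z)\ge0$. The proofs are in Appendix~\ref{app:implications}.

\subsection{Failure of the Naive Standard Error}

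A large second moment could be caused by rare samples. The next result excludes this. Let $\widehat{\mathrm{se}}^2$ be $1/n$ times the empirical variance of the $n$ leave-one-out losses.

\begin{corollary}\label{cor:se}
There is $c>0$ such that
\[
\liminf_{n\to\infty}\PP\big(|\hR_1-R(\hb)|\ge cn^{-1/3}\big)\ge c.
\]
On the other hand, $n\,\widehat{\mathrm{se}}^2-\operatorname{Var}\ell(sG)\to0$ in probability.
\end{corollary}

\begin{remark}
The ratio of the true root mean squared error to $\widehat{\mathrm{se}}$ is therefore asymptotic to $n^{1/6}\sqrt{V_1/\operatorname{Var}\ell(sG)}$. An interval $\hR_1\pm z\,\widehat{\mathrm{se}}$ misses $R(\hb)$ with limiting probability at least $c$, however large the fixed multiplier $z$ is.
\end{remark}

\subsection{A Faster Estimate from a Single Fit}

The slow rate comes from cross-validation and is not intrinsic to the estimation problem.

\begin{corollary}\label{cor:plugin}
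Let $\hat s:=F(\hb)/(n(\kappa-q))$ and $\widetilde R:=\E_G\,\ell(\hat sG)$. Then
\[
\|\widetilde R-R(\hb)\|_{L_2}\le n^{-1/2}(\log n)^C.
\]
\end{corollary}

\begin{remark}
This estimate needs no knowledge of $\beta^\star$, the feature covariance or the noise level, but it does rely on the Gaussian model. Within cross-validation, Theorem~\ref{thm:mse} shows that folds of a large fixed size $J$ reduce the mean squared error by a factor of order $J^{1/3}$, while requiring $J$ times fewer fits.
\end{remark}

\section{Other Related Work}

\citet{bayle2020} and \citet{austern2020} prove central limit theorems for cross-validation at the scale $n^{-1/2}$ under stability assumptions. Corollary~\ref{cor:se} shows that no such theorem holds for leave-one-out in our setting. \citet{nachum2026} study minimax limits of $K$-fold cross-validation through the majority rule.

The limit in Lemma~\ref{lem:key}(a), and the proximal relation between fitted and held-out residuals, belong to the first-order theory of \citet{elkaroui2013}. We rederive them because we need them at a finer scale. Our conditioning step is a Kac--Rice formula, which for a linear program reduces to two linear changes of variables. Kac--Rice formulas for smooth empirical risks are developed by \citet{asgari2025}. \citet{celentano2023} combine Kac--Rice conditioning with a Gaussian comparison to prove local convexity of the TAP free energy. We use the same combination for a nonsmooth objective in a shrinking neighborhood of its minimizer. A cubic relation between excess cost and distance from the optimum was predicted for some random combinatorial problems by \citet{aldous2003}.

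\section{Conclusions}

For unpenalized quantile regression with proportionally many Gaussian features, one observation moves the fit by order $n^{-1/3}$, and leave-one-out cross-validation has an error of the same order. We have determined both constants. We have not identified the limiting distribution of $n^{1/3}(\hR_1-R(\hb))$, which would be needed for asymptotically exact intervals. Our conditioning step uses the Gaussianity of both the features and the noise, and the extension to other distributions remains open.

\appendix

\section{Auxiliary Lemmas}

We use the convex Gaussian min--max theorem in the following form.

\begin{lemma}[\citealp{gordon1985,thrampoulidis2015}]\label{lem:cgmt}
Let $\mathcal V\subset\R^p$ and $\mathcal W\subset\R^n$ be compact, and let $\Psi$ be continuous on $\mathcal V\times\mathcal W$. Let $\mathbf G\in\R^{n\times p}$, $g\in\R^n$ and $h\in\R^p$ have independent standard normal entries. Put
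\[
Z:=\min_{v\in\mathcal V}\max_{w\in\mathcal W}\{\ip{w}{\mathbf Gv}+\Psi(v,w)\},\qquad
Z':=\min_{v\in\mathcal V}\max_{w\in\mathcal W}\{\|v\|\ip gw+\|w\|\ip hv+\Psi(v,w)\}.
\]
Then $\PP(Z<z)\le2\PP(Z'\le z)$ for every $z$. If both sets are convex, and $\Psi$ is convex in $v$ and concave in $w$, then also $\PP(Z>z)\le2\PP(Z'\ge z)$.
\end{lemma}

\begin{lemma}\label{lem:crude}
With overwhelming probability the event
\[
\mathcal E:=\big\{\|[y,X]\|_{\rm op}\le C\sqrt n,\quad cn\,\sigma(\beta)\le F(\beta)\le Cn\,\sigma(\beta)\text{ for all }\beta\big\}
\]
holds. On $\mathcal E$, for every admissible $f$, the function $F_f$ is $Cn$-Lipschitz and attains its minimum over $\R^p$, and all its minimizers have norm at most $C$. Moreover, every fixed moment of $\|\hb\|$ is bounded by a power of $n$.
\end{lemma}

\begin{proof}
For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$~\citep[Theorem~II.13]{davidson2001}. This gives the operator norm bound and the upper bound on $F$.

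For a small enough constant $\eta>0$, the same inequality and a union bound show that w.o.p.\ every submatrix of $W=[y,X]$ with $n-\lfloor\eta n\rfloor$ rows has least singular value at least $c\sqrt n$. For a unit vector $\theta$, apply this to the rows on which $|W\theta|$ is smallest. The remaining $\lfloor\eta n\rfloor$ coordinates then have absolute value at least $c$, which gives the lower bound on $F$. The assertions about $F_f$ follow because $F_f(\beta)\ge cn\sigma(\beta)/2$ and $F_f(0)\le Cn$.

Finally, $F(\hb)\le F(0)$ implies $\|X\hb\|\le C\|y\|_1$. Hence $\|\hb\|^2\le C\|y\|_1^2\tr((X^\top X)^{-1})$. The trace is a sum of $p$ reciprocals of $\chi^2_{n-p+1}$ variables, which proves the moment bound.
\end{proof}

By Cauchy--Schwarz, an $\os$ or $\tO$ estimate at a polynomial scale also holds in every $L_m$, provided that the variable has polynomially bounded moments. Lemma~\ref{lem:crude} and the bound $\|\beta(f)\|\le n$ supply this condition wherever we pass to moments below.

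Let $\mathcal T$ be the set of triples $\omega=(\beta,r,u)\in\R^p\times\R^n\times U^n$ such that $B:=\{i:r_i=0\}$ has size $p$, $u_i\in(-a,b)$ for $i\in B$, and $u_i=\rho'(r_i)$ for $i\notin B$. We equip it with the measure $d\omega=\sum_Bd\beta\,dr_{B^c}\,du_B$. The optimality conditions for $F_f$ read
\begin{equation}\label{eq:kkt}
r=y-X\beta,\qquad X^\top u=-f.
\end{equation}

\begin{lemma}\label{lem:vertex}
Fix $f$. Almost surely, at most one triple in $\mathcal T$ satisfies~\eqref{eq:kkt}. Such a triple, denoted $\omega_f$, exists exactly when $F_f$ attains its minimum over $\R^p$, and its first component is then the unique minimizer.
\end{lemma}

\begin{proof}
Almost surely, any $p$ rows of $X$ are linearly independent and no $\beta$ has $p+1$ zero residuals. If the minimum is attained, it is attained at a vertex, which has exactly $p$ zero residuals, and the subgradient condition supplies $u$. For each $B$ and each of the finitely many values of $u_{B^c}\in\{-a,b\}^{B^c}$, the vector $-X_B^{-\top}(f+X_{B^c}^\top u_{B^c})$ has a density. Thus $u_B$ is almost surely interior.

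Conversely, a triple satisfying~\eqref{eq:kkt} has $F(\beta)=\ip ur$, and so
\begin{equation}\label{eq:increment}
F_f(\beta+v)-F_f(\beta)=\max_{w\in\mathcal W}\ip{w}{r-Xv},\qquad\mathcal W:=U^n-u.
\end{equation}
The right side is positive for $v\ne0$, because $u_B$ is interior and $X_B$ is invertible. Hence $\beta$ is the unique minimizer, and it determines $r$ and $u$.
\end{proof}

\section{Proofs for the Results in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

In this subsection we use only the relation $p=\kappa n+O(1)$. This accounts for the last sentence of Lemma~\ref{lem:key}.

\subsubsection*{Step 1: The joint law of the solution and the design}

For $\omega=(\beta,r,u)\in\mathcal T$, define
\[
\sigma:=\sigma(\beta),\quad \Sigma:=I_p-\frac{\beta\beta^\top}{\sigma^2},\quad Q:=\|u\|^2,\quad H:=\frac{\ip ur}{\sigma},\quad \Pi:=I_n-\frac{uu^\top}{Q}.
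\]
Note that $\Sigma^{-1}=I_p+\beta\beta^\top$ and $\det\Sigma=\sigma^{-2}$. Also $cn\le Q\le Cn$, since $n-p$ coordinates of $u$ are endpoints of $U$. With $\mathbf G$ an $n\times p$ standard Gaussian matrix, put
\[
X^\omega:=X_0+\Pi\mathbf G\Sigma^{1/2},\qquad X_0:=-\frac{\Pi r\beta^\top}{\sigma^2}-\frac{uf^\top}{Q},
\]
and
\[
\mathsf p(\omega):=\sigma^{1-n}\phi_n(r/\sigma)\,(2\pi Q)^{-p/2}\exp\left(-\frac{\|\Sigma^{-1/2}(f-H\beta/\sigma)\|^2}{2Q}\right).
\]

\begin{lemma}\label{lem:law}
For every nonnegative measurable function $\chi$,
\begin{equation}\label{eq:law}
\E\big[\chi(\omega_f,X)\,\mathbf 1\{\omega_f\text{ exists}\}\big]
=\int_{\mathcal T}\mathsf p(\omega)\,\E\big[\det(X_B^\omega)^2\chi(\omega,X^\omega)\big]\,d\omega.
\end{equation}
Moreover,
\begin{equation}\label{eq:det}
\E\det(X^\omega_B)^2\le(p-1)!\,\big(p+\sigma^2\|f-H\beta/\sigma\|^2/Q\big),
\end{equation}
and for every measurable set $E$ of matrices,
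\begin{equation}\label{eq:transfer}
\PP(X\in E\mid\omega_f=\omega)\le\sqrt3\,p\;\PP(X^\omega\in E)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vertex}, we may compute the contribution of each $B$ and add. Given $X$, the substitution $y=X\beta+r$ with $r_B=0$ has Jacobian $|\det X_B|$. The Gaussian density of $(X,y)$ at $(X,X\beta+r)$ factors as $\sigma^{-n}\phi_n(r/\sigma)$ times the density of a matrix with independent rows
\begin{equation}\label{eq:rows}
x_i\sim\mathcal N(-r_i\beta/\sigma^2,\Sigma).
\end{equation}
Now $u_{B^c}$ is determined by $r$. Under~\eqref{eq:rows}, the vector $X_{B^c}^\top u_{B^c}$ is a nondegenerate Gaussian independent of $X_B$. Given $X_B$, substitute $X_{B^c}^\top u_{B^c}=-f-X_B^\top u_B$. This introduces the variable $u_B$ and a second Jacobian $|\det X_B|$.

For fixed $u$, what remains is the density of $X^\top u$ at $-f$ under~\eqref{eq:rows}, multiplied by the conditional law of $X$ given $X^\top u=-f$. Under~\eqref{eq:rows}, $X^\top u\sim\mathcal N(-H\beta/\sigma,Q\Sigma)$, and this vector is independent of $\Pi X$. The conditional law is therefore that of $X^\omega$. This proves~\eqref{eq:law}.

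Since $r_B=0$, the mean of $X_B^\omega$ is $u_B(H\beta/\sigma-f)^\top/Q$. The columns of $(\Pi\mathbf G)_B$ are independent with covariance $I-u_Bu_B^\top/Q$. Rotate $\R^B$ so that $u_B$ lies on the first axis. Then $X_B^\omega\Sigma^{-1/2}$ has independent rows. The last $p-1$ are standard Gaussian. The first is a Gaussian vector $\zeta$ with
\[
\E\|\zeta\|^2\le p+\sigma^2\|f-H\beta/\sigma\|^2/Q.
\]
By Gram--Schmidt, $\det(X_B^\omega)^2$ has the law of $\sigma^{-2}\|\zeta\|^2\prod_{j=1}^{p-1}\chi_j^2$, with independent factors. This gives~\eqref{eq:det}, and also
\[
\frac{\E\det(X_B^\omega)^4}{(\E\det(X_B^\omega)^2)^2}\le3\prod_{j=1}^{p-1}\frac{j+2}{j}\le3p^2.
\]
By~\eqref{eq:law}, the law of $X$ given $\omega_f=\omega$ is that of $X^\omega$ reweighted by $\det(X_B^\omega)^2$. Cauchy--Schwarz now gives~\eqref{eq:transfer}.
\end{proof}

\subsubsection*{Step 2: Typical solutions}

Define the \emph{margin} of observation $i$ by $m_i:=\min\{b-u_i,u_i+a\}$ for $i\in B$, and $m_i:=|r_i|$ for $i\notin B$. Write $\phi_*:=\phi(a)+\phi(b)$.

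\begin{lemma}\label{lem:typical}
Let $f$ be admissible, and let $k$ be deterministic with $\|k\|\le2C_0\sqrt p$. With overwhelming probability $\omega_f$ exists and has the following properties.
\begin{enumerate}[label=(T\arabic*)]
\item $\sigma=s+\tO(n^{-1/2})$, $\ H=n(\kappa-q)+\tO(\sqrt n)$, and $\ip k\beta=\tO(1)$.
\item Uniformly for $0\le m\le n^{-1/3}\log^2n$,
\begin{align*}
\#\{i\in B:m_i\le m\}&=n\phi_*m+\tO(n^{1/3}),\\
\#\{i\notin B:m_i\le m\}&=n\phi_*m/s+\tO(n^{1/3}).
\end{align*}
\item The sets $\mathcal I_{\rm in}:=\{i:b/3\le u_i\le2b/3\}$ and $\mathcal I_{\rm out}:=\{i:r_i\ge1\}$ each have at least $cn$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:crude}, we may restrict attention to $\mathcal T_0:=\{\sigma\le C,\ cn\le H\le Cn\}$. Write $\beta=\alpha\theta$ with $\alpha=\|\beta\|$, and put $\bar r=r/\sigma$, so that $H=\ip u{\bar r}$. If $d\theta$ is the uniform probability measure on the sphere, then
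\[
d\beta\,dr_{B^c}=|\mathbb S^{p-1}|\,\alpha^{p-1}\sigma^{n-p}\,d\alpha\,d\theta\,d\bar r_{B^c}.
\]
We use three estimates. On $\mathcal T_0$, the right side of~\eqref{eq:det} is at most $Cn(p-1)!$. Stirling's formula gives $(2\pi)^{-p/2}|\mathbb S^{p-1}|(p-1)!\le C(p/e)^{p/2}$. Finally, $\Sigma^{-1}\beta=\sigma^2\beta$ gives
\[
\|\Sigma^{-1/2}(f-H\beta/\sigma)\|^2\ge H^2\alpha^2-2H\sigma\ip f\beta.
\]
By~\eqref{eq:law}, the density of $(\alpha,\theta,\bar r_{B^c},u_B)$ on $\mathcal T_0$ is thus at most
\begin{equation}\label{eq:dens1}
n^Ce^{C|\ip f\theta|}\,\phi_n(\bar r)\,\frac1\alpha\Big(\frac\alpha\sigma\Big)^p\Big(\frac{p}{eQ}\Big)^{p/2}\exp\Big(-\frac{H^2\alpha^2}{2Q}\Big).
\end{equation}

Let $\lambda>0$ solve $\lambda H+\lambda^2Q=p$, and put $\mu:=\lambda\sqrt{Q/p}$. These numbers depend only on $(\bar r,u)$. On $\mathcal T_0$, each of $\lambda$, $\mu$ and $1-\mu^2=\lambda H/p$ lies in $[c,C]$. We have
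\[
\|\bar r+\lambda u\|^2=\|\bar r\|^2+p(2-\mu^2),\qquad \frac{H^2}{Q}=\frac{p(1-\mu^2)^2}{\mu^2}.
\]
Hence~\eqref{eq:dens1} equals $n^Ce^{C|\ip f\theta|}\lambda^p\phi_n(\bar r+\lambda u)\,\alpha^{-1}e^{p\Xi(\alpha)}$, where
\[
\Xi(\alpha):=\frac{1-\mu^2}{2}+\log\frac{\alpha}{\mu\sqrt{1+\alpha^2}}-\frac{(1-\mu^2)^2\alpha^2}{2\mu^2}.
\]
At $\alpha_\mu:=\mu/\sqrt{1-\mu^2}$, direct substitution gives $\Xi=\Xi'=0$. The logarithmic term is concave, since its derivative is $1/(\alpha+\alpha^3)$. Therefore $\Xi(\alpha)\le-c(\alpha-\alpha_\mu)^2$. Also $e^{\Xi(\alpha)}\le C\alpha$, which absorbs the factor $\alpha^{-1}$.

Round $\lambda$ to the nearest multiple $\lambda'$ of $1/n$, and set $z:=\bar r+\lambda'u$. The logarithmic derivative of $\lambda^p\phi_n(\bar r+\lambda u)$ in $\lambda$ is $O(n)$, so rounding costs a constant factor. The density is now bounded by
\begin{equation}\label{eq:dens2}
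n^Ce^{C|\ip f\theta|}\,e^{-cn(\alpha-\alpha_\mu)^2}\,(\lambda')^p\phi_n(z).
\end{equation}
There are $O(n)$ possible values of $\lambda'$. For each one, the map $(B,\bar r_{B^c},u_B)\mapsto z$ is injective with Jacobian $(\lambda')^p$, because $\lambda'u_i$ is the projection of $z_i$ onto $\lambda'U$. In addition, $\int e^{2C|\ip f\theta|}d\theta=O(1)$, since $f$ is admissible.

Integrating~\eqref{eq:dens2} yields two conclusions. First, $|\alpha-\alpha_\mu|\le n^{-1/2}\log n$ w.o.p. Second, by Cauchy--Schwarz, any property that holds w.o.p.\ for an independent standard Gaussian vector and uniform direction also holds w.o.p.\ for $(z,\theta)$. In particular $\ip k\theta=\tO(1)$, and simultaneously for all intervals $D\subset\R$,
\begin{equation}\label{eq:counts}
\big|\#\{i:z_i\in D\}-n\PP(G\in D)\big|\le C\big(\sqrt{n\PP(G\in D)}+1\big)\log^2n.
\end{equation}
For a Gaussian vector, \eqref{eq:counts} follows from Bernstein's inequality and a union bound over the intervals whose endpoints are $j/n$-quantiles.

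Exactly $p$ coordinates of $z$ lie in $\lambda'U$. Thus~\eqref{eq:counts} and $\PP(G\in U)=\kappa$ force $\lambda'=1+\tO(n^{-1/2})$. The squared projection onto $\lambda'U$ has bounded variation, so~\eqref{eq:counts} also gives $Q=nq+\tO(\sqrt n)$. It follows that $\mu^2=q/\kappa+\tO(n^{-1/2})$. Now (T1) follows from $1+\alpha_\mu^2=1/(1-\mu^2)$ and $H=p(1-\mu^2)/\lambda$.

The two counts in (T2) count the $z_i$ in intervals adjacent to the endpoints of $\lambda'U$. For the first count, these intervals are on the inside and have length $\lambda'm$. For the second, they are on the outside and have length $m/\sigma$. Thus (T2) follows from~\eqref{eq:counts} and (T1). The same estimates give (T3).
\end{proof}

\subsubsection*{Step 3: A separable Gaussian problem}

Fix a triple satisfying (T1)--(T3), with fixed powers of $\log n$ in the error terms. The estimates below are uniform over such triples. Let $g\sim\mathcal N(0,I_n)$. For $\nu\in[0,C]$ and $\gamma\in[1/(2s),2/s]$, put $d:=(\nu/n)^{1/3}$ and define
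\[
w^\circ:=\text{the projection of }\gamma(r+dg)\text{ onto }\mathcal W,\qquad \xi:=dg-w^\circ/\gamma.
\]
The vector $r+\xi$ is normal to $\mathcal W$ at $w^\circ$. Hence
\begin{equation}\label{eq:normal}
\max_{w\in\mathcal W}\ip{w}{r+\xi}=\ip{w^\circ}{r+\xi}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Uniformly over deterministic $\nu$ and $\gamma$ in these ranges,
\begin{align}
\|w^\circ\|^2/\gamma^2&=pd^2+2\vartheta\nu(1/s-2\gamma)+\os(1),\label{eq:s1}\\
\ip{w^\circ}{r+\xi}&=\vartheta\nu\gamma^2+\os(1).\label{eq:s2}
\end{align}
Moreover, $\ip{w^\circ}r=\tO(1)$, and both $\ip{w^\circ}u$ and $\ip\xi u$ are $\tO(n^{1/3})$. With overwhelming probability, $w_i^\circ=\gamma dg_i$ on $\mathcal I_{\rm in}$ and $w_i^\circ=0$ on $\mathcal I_{\rm out}$.
\end{lemma}

\begin{proof}
We may assume $\max_i|g_i|\le\log n$. Then only the endpoint of $U$ nearest to $u_i$ can affect the projection. For $i\in B$, let $\bar g_i=g_i$ if this endpoint is $b$, and $\bar g_i=-g_i$ otherwise. For $i\notin B$, let $\bar g_i=-\operatorname{sign}(r_i)g_i$. For $i\in B$ we have
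\[
(w_i^\circ/\gamma)^2=d^2g_i^2-\big(d^2(\bar g_i)_+^2-m_i^2/\gamma^2\big)_+,\qquad
w_i^\circ(r_i+\xi_i)=m_i(d\bar g_i-m_i/\gamma)_+,
\]
and for $i\notin B$ we have
\[
(w_i^\circ/\gamma)^2=(d\bar g_i-m_i)_+^2,\qquad w_i^\circ(r_i+\xi_i)=0.
\]
The main term satisfies $d^2\|g_B\|^2=pd^2+\tO(n^{-1/6})$.

Each of the three positive-part terms is $\tO(n^{-2/3})$ and vanishes unless $m_i\le Cn^{-1/3}\log n$. By (T2) there are $\tO(n^{2/3})$ such indices. After truncating to $|g_i|\le\log n$, Hoeffding's inequality replaces each sum by its mean with error $\tO(n^{-1/3})$. As a function of $m_i$, each term has total variation $\tO(n^{-2/3})$. Integration by parts and (T2) therefore replace the sums of means by integrals, again with error $\tO(n^{-1/3})$. The densities are $n\phi_*$ on $B$ and $n\phi_*/s$ off $B$, and the three integrals are
\begin{gather*}
\int_0^\infty\big(d^2G_+^2-m^2/\gamma^2\big)_+\,\mathrm dm=\tfrac23\gamma d^3G_+^3,\qquad
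\int_0^\infty(dG-m)_+^2\,\mathrm dm=\tfrac13d^3G_+^3,\\
\int_0^\infty m(dG-m/\gamma)_+\,\mathrm dm=\tfrac16\gamma^2d^3G_+^3.
\end{gather*}
Removing the truncation has a negligible effect on their expectations. Since $\phi_*\E G_+^3=6\vartheta$ and $nd^3=\nu$, we obtain~\eqref{eq:s1} and~\eqref{eq:s2}.

Apart from those $\tO(n^{2/3})$ indices, $w_i^\circ=\gamma dg_i$ on $B$ and $w_i^\circ=0$ off $B$. At the exceptional indices, both $|w_i^\circ|$ and $|r_i|$ are $\tO(n^{-1/3})$. Together with $\ip{g_B}{u_B}=\tO(\sqrt n)$ and $\ip gu=\tO(\sqrt n)$, this proves the remaining assertions.
\end{proof}

\subsubsection*{Step 4: The perturbed problem}

Fix admissible $f,f'$, and write $\omega_f=(\beta,r,u)$. Set
\[
k:=f'-f,\qquad t^2:=\frac{\|k\|^2}{p},\qquad \nu_t:=A^3t^2=\frac{s^3t^2}{2\vartheta},\qquad \nu(v):=n\|\Sigma^{1/2}v\|^3.
\]
By~\eqref{eq:increment},
\[
\Phi(v):=F_{f'}(\beta+v)-F_{f'}(\beta)=\max_{w\in\mathcal W}\ip w{r-Xv}-\ip kv.
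\]

\begin{lemma}\label{lem:local}
There are $c,C>0$ such that, for every fixed $\varepsilon\in(0,1)$, the following hold w.o.p.
\begin{enumerate}[label=(\roman*)]
\item Every $v$ with $\nu(v)\le\nu_t+1$ satisfies $\Phi(v)\ge-st^2/2+c(\nu(v)-\nu_t)^2-\varepsilon$.
\item Some $v$ with $\nu(v)\le\nu_t+\varepsilon$ satisfies $\Phi(v)\le-st^2/2+C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal E$ the function $\Phi$ is $Cn$-Lipschitz. For (i), it therefore suffices to treat one surface $\{\|\Sigma^{1/2}v\|=d\}$ at a time, and then take a union bound over the multiples $d$ of $n^{-2}$. By Lemma~\ref{lem:typical} and~\eqref{eq:transfer}, we may fix a triple satisfying (T1)--(T3) and replace $X$ by $X^\omega$.

Apply Lemma~\ref{lem:cgmt} to the matrix $-\mathbf G$, in the variables $\Sigma^{1/2}v$ and $\bar w=\Pi w$, with
\[
\Psi=\max\{\ip w{r-X_0v}-\ip kv:\ w\in\mathcal W,\ \Pi w=\bar w\}.
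\]
This function is convex in $v$ and concave in $\bar w$. It is continuous because $\mathcal W$ is a polytope. It thus suffices to bound $\min_v\max_{w\in\mathcal W}\mathcal A(v,w)$, where
\[
\mathcal A(v,w):=\ip w{r-X_0v}+\|\Sigma^{1/2}v\|\ip g{\Pi w}+\|\Pi w\|\ip h{\Sigma^{1/2}v}-\ip kv.
\]
For (i) we need a lower bound over a surface. For (ii) we need an upper bound over a solid ellipsoid, which is convex.

\medskip
\emph{Proof of (i).} Fix $\nu=nd^3\le\nu_t+1$ and $\gamma\in[1/(2s),2/s]$. Obtain $w'$ from $w^\circ$ by subtracting $\eta u_i$ at each $i\in\mathcal I_{\rm in}$, with $\eta$ chosen so that $\ip{w'}u=0$. By Lemma~\ref{lem:scalar} and (T3), $\eta=\tO(n^{-2/3})$. Hence $w'\in\mathcal W$ w.o.p., and $\Pi w'=w'$.

On $\mathcal I_{\rm in}$, the number $w_i^\circ$ is the unconstrained maximizer of $w_i(r_i+dg_i)-w_i^2/(2\gamma)$. The correction therefore changes the sum of these quadratics by only $O(n\eta^2)=\os(1)$. Using $dg=\xi+w^\circ/\gamma$, \eqref{eq:s1} and~\eqref{eq:s2}, we find
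\begin{equation}\label{eq:low1}
\ip{w'}{r+dg}-\frac{\|w'\|^2}{2\gamma}=\frac{\gamma pd^2}{2}+\vartheta\nu\Big(\frac\gamma s-\gamma^2\Big)+\os(1).
\end{equation}
Since $r$ vanishes on $\mathcal I_{\rm in}$, uniformly on the surface we have
\begin{equation}\label{eq:low2}
\ip{w'}{X_0v}=-\ip{w^\circ}r\ip\beta v/\sigma^2=\tO(n^{-1/3}).
\end{equation}
Let $e:=\|w'\|h-\Sigma^{-1/2}k$. We have $\|w'\|^2=\tO(n^{1/3})$, $\|h\|^2=p+\tO(\sqrt n)$ and $\ip h{\Sigma^{-1/2}k}=\tO(\sqrt n)$. By (T1), $\|\Sigma^{-1/2}k\|^2=pt^2+\tO(1)$. Hence $\|e\|^2/p=\|w'\|^2+t^2+\os(1)$, and
\begin{equation}\label{eq:low3}
\|w'\|\ip h{\Sigma^{1/2}v}-\ip kv\ge-d\|e\|\ge-\frac{\gamma pd^2}{2}-\frac{\|w'\|^2+t^2}{2\gamma}+\os(1).
\end{equation}
Combining \eqref{eq:low1}--\eqref{eq:low3} gives, uniformly on the surface,
\[
\mathcal A(v,w')\ge\Lambda(\gamma)+\os(1),\qquad
\Lambda(\gamma):=\vartheta\nu\Big(\frac\gamma s-\gamma^2\Big)-\frac{t^2}{2\gamma}.
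\]
Here $\Lambda(1/s)=-st^2/2$ and $\Lambda'(1/s)=-\vartheta(\nu-\nu_t)/s$, and $|\Lambda''|\le C$ on the allowed interval. Choose $\gamma=1/s-c'(\nu-\nu_t)$ with a small constant $c'>0$. Then $\Lambda(\gamma)\ge-st^2/2+c(\nu-\nu_t)^2$, which proves (i).

\medskip
\emph{Proof of (ii).} Take $\nu=\nu_t+\varepsilon$, $d=(\nu/n)^{1/3}$ and $\gamma=1/s$. Let $k_0$ be the projection of $k$ onto $\beta^\perp$, and let $h_0$ be the projection of $h$ onto $\{\beta,k\}^\perp$. By (T1), $\|k_0\|^2=pt^2+\tO(1)$. Define
\[
v:=\frac sp\,k_0-\Big(d^2-\frac{s^2\|k_0\|^2}{p^2}\Big)^{1/2}\frac{h_0}{\|h_0\|}.
\]
The square root is real because $d^2\ge(\varepsilon/n)^{2/3}$. Since $v\perp\beta$, we have $\Sigma^{1/2}v=v$ and $\nu(v)=\nu$. Further, $\ip hv<0$ w.o.p., and
\begin{equation}\label{eq:up1}
\ip kv=st^2+\os(1),\qquad \ip hv^2=pd^2-s^2t^2+\os(1).
\end{equation}

Obtain $\xi'$ from $\xi$ by subtracting a common number $\eta$ at each $i\in\mathcal I_{\rm out}$, chosen so that $\ip{\xi'}u=\ip fv$. Here $|\ip fv|=O(n^{1/6})$, and $u_i=b$ on $\mathcal I_{\rm out}$. Lemma~\ref{lem:scalar} and (T3) give $\eta=\tO(n^{-2/3})$. Now
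\[
-X_0v=u\ip fv/Q=\xi'-\Pi\xi',
\]
so every $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:up2}
\mathcal A(v,w)\le\ip w{r+\xi'}+\|\Pi w\|\big(\|dg-\xi'\|-|\ip hv|\big)-\ip kv.
\end{equation}
On $\mathcal I_{\rm out}$ we have $\xi_i=dg_i$. Therefore~\eqref{eq:s1} gives
\[
\|dg-\xi'\|^2=\frac{\|w^\circ\|^2}{\gamma^2}+\eta^2|\mathcal I_{\rm out}|=pd^2-s^2t^2-\frac{2\vartheta\varepsilon}{s}+\os(1).
\]
By~\eqref{eq:up1}, the middle term of~\eqref{eq:up2} is w.o.p.\ nonpositive.

For $i\in\mathcal I_{\rm out}$, both $r_i+\xi_i$ and $r_i+\xi_i'$ are positive, while $w_i$ ranges over $[-a-b,0]$. These coordinates contribute zero to the maximum over $w$, before and after the correction. By~\eqref{eq:normal} and~\eqref{eq:s2}, the first term of~\eqref{eq:up2} is at most $\vartheta\nu/s^2+\os(1)$. Altogether,
\[
\max_{w\in\mathcal W}\mathcal A(v,w)\le\frac{\vartheta\nu}{s^2}-st^2+\os(1)=-\frac{st^2}{2}+\frac{\vartheta\varepsilon}{s^2}+\os(1).\qedhere
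\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Part (a) is contained in (T1).

For small $\varepsilon$, the point in Lemma~\ref{lem:local}(ii) has a smaller value of $\Phi$ than every point with $\nu(v)=\nu_t+1$. By convexity, the global minimizer $v^*=\beta(f')-\beta(f)$ lies inside that surface. Since $\varepsilon$ is arbitrary, the two parts of Lemma~\ref{lem:local} give
\begin{equation}\label{eq:opt}
\nu(v^*)=\nu_t+\os(1),\qquad \Phi(v^*)=-st^2/2+\os(1).
\end{equation}
In particular $\|v^*\|\le Cn^{-1/3}$ w.o.p. Applying (a) to $f$ and $f'$ yields
\[
2\ip\beta{v^*}=\|\beta(f')\|^2-\|\beta(f)\|^2-\|v^*\|^2=\tO(n^{-1/2}).
\]
Thus $\|v^*\|^2=\|\Sigma^{1/2}v^*\|^2+\tO(1/n)$, and (b) follows from~\eqref{eq:opt}.

For (c), define
\[
F^*(f):=-F_f(\beta(f)),\qquad \mathcal B(f',f):=F^*(f')-F^*(f)-\ip{f'-f}{\beta(f)}.
\]
Then $\mathcal B(f',f)=-\Phi(v^*)=s\|f'-f\|^2/(2p)+\os(1)$. For any admissible $k$, after enlarging $C_0$, we obtain
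\[
\ip k{\beta(f)-\beta(0)}=\mathcal B(f+k,0)-\mathcal B(f,0)-\mathcal B(f+k,f)=s\ip kf/p+\os(1).
\]

Part (d) follows from Lemma~\ref{lem:local}(i) with $f'=f$, because $\|v\|/\sigma\le\|\Sigma^{1/2}v\|\le\|v\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Let $S_0$ be a sample of size $n-O(1)$. In this subsection and the next, $F$ and $\beta(\cdot)$ refer to $S_0$. Put
\[
\beta_0:=\beta(0),\qquad\sigma_0:=\sigma(\beta_0),\qquad\theta_0:=\beta_0/\|\beta_0\|,\qquad\Theta(f):=\beta(f)-\beta_0,
\]
where $\theta_0$ is a fixed unit vector if $\beta_0=0$. For each observation $i$ outside $S_0$, draw a fresh standard normal variable $\eta_i$ and set
\[
G_i:=\frac{y_i-\ip{x_i}{\beta_0}}{\sigma_0},\qquad
\tilde x_i:=x_i+(\eta_i-\ip{x_i}{\theta_0})\theta_0,\qquad t_i:=\psi(G_i).
\]
Given $S_0$, the pairs $(G_i,\tilde x_i)$ are independent with law $\mathcal N(0,I_{p+1})$. They are therefore independent of $S_0$. Also $\|x_i-\tilde x_i\|=\tO(1)$.

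\begin{lemma}\label{lem:add}
Let $I$ index $J$ observations outside $S_0$, and let $\hb_+$ be the fit on $S_0$ together with these observations. Put $f_I:=\sum_{i\in I}t_i\tilde x_i$. Then
\[
\|\hb_+-\beta(f_I)\|=\os(n^{-1/3}).
\]
\end{lemma}

\begin{proof}
The vectors $f_I$ and $\tilde x_i$ are independent of $S_0$ and w.o.p.\ admissible, and $\ip{\tilde x_i}{f_I}/p=t_i+\os(1)$. By Lemma~\ref{lem:key}(a)--(c),
\[
e_i:=y_i-\ip{x_i}{\beta(f_I)}=\sigma_0G_i-\ip{\tilde x_i}{\Theta(f_I)}+\tO(n^{-1/3})=s(G_i-t_i)+\os(1).
\]
The Lipschitz function $e\mapsto\rho(e)-t_ie$ vanishes at $e=s(G_i-\psi(G_i))$. Hence $\rho(e_i)-t_ie_i=\os(1)$.

Let $F_+$ be the objective on the enlarged sample. Since $\rho(e)\ge t_ie$ for every $e$,
\begin{align*}
F_+(\beta(f_I)+v)-F_+(\beta(f_I))\ge{}&F_{f_I}(\beta(f_I)+v)-F_{f_I}(\beta(f_I))\\
&+\sum_{i\in I}t_i\ip{\tilde x_i-x_i}v-\sum_{i\in I}\big(\rho(e_i)-t_ie_i\big).
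\end{align*}
Fix $\varepsilon\in(0,1]$. The last two sums are $\os(1)$, uniformly on the sphere $\|v\|=\varepsilon n^{-1/3}$. By Lemma~\ref{lem:key}(d), the right side is w.o.p.\ positive on the whole sphere. Convexity places $\hb_+-\beta(f_I)$ inside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Take $S_0$ to be the sample without $I$. Then $\hb_+=\hb$, and $\beta_0=\hb_{-I}$ w.o.p. We have $\|f_I\|^2/p=\sum_{i\in I}t_i^2+\os(1)$. The first assertion follows from Lemma~\ref{lem:add} and Lemma~\ref{lem:key}(b). The moment assertions follow from Lemma~\ref{lem:crude}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}\label{app:mse}

We first compute the linear part of the response. For $t>0$ and $x\sim\mathcal N(0,I_p)$ independent of $S_0$, define
\[
M_t:=\E\big[\Theta(tx)x^\top\mid S_0\big],\qquad \Gamma_n(t,t'):=n^{2/3}\,\E\tr(M_tM_{t'}).
\]

\begin{lemma}\label{lem:kernel}
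Fix $0<\varepsilon<C_1$. The functions $\Gamma_n$ are uniformly bounded on $(0,C_1]^2$. Uniformly on $[\varepsilon,C_1]^2$,
\[
\Gamma_n(t,t')=\frac{2A^2}{3}\,\frac{tt'}{(t^2+t'^2)^{1/3}}+o(1).
\]
\end{lemma}

\begin{proof}
The function $F^*(f)=\max_{\|\beta\|\le n}\{\ip f\beta-F(\beta)\}$ is convex and Lipschitz, with gradient $\beta(f)$ almost everywhere. Gaussian integration by parts gives
\[
tM_t=\E\big[F^*(tx)(xx^\top-I_p)\mid S_0\big].
\]
Thus $M_t$ is symmetric.

Let $x,x'$ be jointly standard Gaussian vectors, independent of $S_0$, with cross-covariance $\varrho I_p$, where $0\le\varrho\le1/2$. Expanding in Hermite polynomials, conditionally on $S_0$, gives
\[
\mathcal C_n(\varrho):=n^{2/3}\,\E\ip{\Theta(tx)}{\Theta(t'x')}=\sum_{j\ge0}c_{n,j}\varrho^j.
\]
The first-degree component of $\Theta(tx)$ is $M_tx$. By symmetry of $M_t$,
\[
c_{n,1}=n^{2/3}\,\E\tr(M_t^\top M_{t'})=\Gamma_n(t,t').
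\]
Cauchy--Schwarz and Lemma~\ref{lem:key}(b) give
\[
\sum_j|c_{n,j}|\le n^{2/3}\big(\E\|\Theta(tx)\|^2\,\E\|\Theta(t'x)\|^2\big)^{1/2}\le C.
\]
This proves boundedness. It also shows that, for $\varrho>0$,
\begin{equation}\label{eq:quotient}
\left|\Gamma_n(t,t')-\frac{\mathcal C_n(\varrho)-\mathcal C_n(0)}{\varrho}\right|\le C\varrho.
\end{equation}
Apply Lemma~\ref{lem:key}(b) to the three pairs formed from $0$, $tx$ and $t'x'$. Polarization yields, uniformly in $t$ and $t'$,
\[
\mathcal C_n(\varrho)=\frac{A^2}{2}\Big(t^{4/3}+t'^{4/3}-(t^2+t'^2-2\varrho tt')^{2/3}\Big)+o(1).
\]
Insert this into~\eqref{eq:quotient}, let $n\to\infty$, and then let $\varrho\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
\emph{Reduction to two folds.} The function $\sigma\mapsto\E\,\ell(\sigma G)$ is locally Lipschitz with polynomial growth. By Lemma~\ref{lem:key}(a), the risk of a fit on any given $n-O(1)$ observations is within $n^{-1/2}(\log n)^C$ of $\E\,\ell(sG)$ in $L_2$. Put
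\[
Y_k:=\frac1J\sum_{i\in I_k}\ell\big(y_i-\ip{x_i}{\hb_{-I_k}}\big)-R(\hb_{-I_k}).
\]
Then $\hR_J-R(\hb)$ differs from $K^{-1}\sum_kY_k$ by $o(n^{-1/3})$ in $L_2$. Since $\E Y_1^2=O(1)$, exchangeability gives
\[
\E\Big(\frac1K\sum_kY_k\Big)^2=\E[Y_1Y_2]+O(1/n).
\]
It remains to show that $n^{2/3}\,\E[Y_1Y_2]=V_J+o(1)$.

\medskip
\emph{Decoupling.} Let $S_0$ be the sample without $I_1\cup I_2$, and use the notation of Appendix~\ref{app:stability}. For $k=1,2$, define $Y_k^0$ like $Y_k$, with $\beta_0$ in place of $\hb_{-I_k}$. The variable $Y_1^0$ does not depend on fold $I_2$, while $Y_2$ and $Y_2^0$ have mean zero when that fold is integrated out. The same holds with the folds exchanged. As in \citet[Section~5]{bousquet2020} and \citet[Lemma~5]{yuan2022}, it follows that
\begin{equation}\label{eq:decouple}
\E[Y_1Y_2]=\E\big[(Y_1-Y_1^0)(Y_2-Y_2^0)\big].
\end{equation}

\emph{Linearization.} Let $\delta:=\hb_{-I_1}-\beta_0$, which depends only on $S_0$ and fold $I_2$. By Lemmas~\ref{lem:key} and~\ref{lem:add}, the following estimates hold in every $L_m$:
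\[
\|\delta\|=O(n^{-1/3}),\qquad\|\delta-\Theta(f_{I_2})\|=o(n^{-1/3}),\qquad\ip{\theta_0}\delta=o(n^{-1/3}).
\]
For the last one, use $2\ip{\beta_0}\delta=\|\hb_{-I_1}\|^2-\|\beta_0\|^2-\|\delta\|^2$, Lemma~\ref{lem:key}(a), and $s\ge1+c$.

For $i\in I_1$, put $\Delta_i:=\ip{x_i}\delta$. Given $S_0$ and fold $I_2$, this is a centered Gaussian with variance $\|\delta\|^2$. It is therefore $O(n^{-1/3})$ in every $L_m$. Also
\[
\Delta_i-\ip{\tilde x_i}{\Theta(f_{I_2})}
=(\ip{x_i}{\theta_0}-\eta_i)\ip{\theta_0}\delta+\ip{\tilde x_i}{\delta-\Theta(f_{I_2})}.
\]
Both terms are $o(n^{-1/3})$ in every $L_m$. For the second, note that $\tilde x_i$ is independent of $\delta-\Theta(f_{I_2})$. Next,
\[
\ell(\sigma_0G_i-\Delta_i)-\ell(\sigma_0G_i)=-\Delta_i\int_0^1\ell'(\sigma_0G_i-z\Delta_i)\,dz.
\]
The integral minus $\ell'(sG_i)$ tends to zero in probability, because $\ell'$ is continuous outside a finite set and $sG_i$ has a bounded density. It is bounded in every $L_m$, so it also tends to zero in $L_4$. Finally, $R(\hb_{-I_1})-R(\beta_0)=o(n^{-1/3})$ in $L_2$. With
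\[
v_k:=\frac1J\sum_{i\in I_k}\ell'(sG_i)\,\tilde x_i,
\]
we conclude that $Y_1-Y_1^0=-\ip{v_1}{\Theta(f_{I_2})}+o(n^{-1/3})$ in $L_2$. The leading term is $O(n^{-1/3})$ in $L_2$. The same holds with the folds exchanged, so~\eqref{eq:decouple} gives
\begin{equation}\label{eq:pair}
\E[Y_1Y_2]=\E\big[\ip{v_1}{\Theta(f_{I_2})}\ip{v_2}{\Theta(f_{I_1})}\big]+o(n^{-2/3}).
\end{equation}

\emph{Evaluation.} Condition on $S_0$ and on all the $G_i$. Let $(T_k,N_k)$ be the statistics~\eqref{eq:TN} of fold $I_k$. Conditionally, the two folds are independent, $f_{I_k}\sim\mathcal N(0,N_kI_p)$, and $\E[\tilde x_i\mid f_{I_k}]=t_if_{I_k}/N_k$ for $i\in I_k$. Hence the conditional mean of $\Theta(f_{I_k})v_k^\top$ is $T_kN_k^{-1/2}M_{\sqrt{N_k}}$. The product in~\eqref{eq:pair} equals $\tr(\Theta(f_{I_1})v_1^\top\Theta(f_{I_2})v_2^\top)$, and the $G_i$ are independent of $S_0$. Therefore
\[
n^{2/3}\,\E[Y_1Y_2]=\E\left[\frac{T_1T_2}{\sqrt{N_1N_2}}\,\Gamma_n\big(\sqrt{N_1},\sqrt{N_2}\big)\right]+o(1).
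\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:Tbound}
\frac{|T|}{\sqrt N}\le\frac1{\sqrt J}\Big(\frac1J\sum_{j=1}^J\ell'(sG_j)^2\Big)^{1/2},
\end{equation}
so the weight multiplying $\Gamma_n$ is bounded in $L_2$. Also $N\le J\max\{a,b\}^2$, and $\PP(N\le\varepsilon^2)\to0$ as $\varepsilon\downarrow0$, uniformly in $n$. Lemma~\ref{lem:kernel} now gives $n^{2/3}\,\E[Y_1Y_2]=V_J+o(1)$.

\medskip
\emph{Size of the constant.} In this paragraph constants do not depend on $J$. We have $\sqrt{NN'}/(N+N')^{1/3}\le CJ^{2/3}$, so~\eqref{eq:Tbound} yields $V_J\le CJ^{-1/3}$. If $z\ell'(z)\ge0$, then $T,T'\ge0$, and $N+N'\le CJ$ gives
\[
V_J\ge cJ^{-1/3}\big(\E[\ell'(sG)\psi(G)]\big)^2.
\]
The last expectation equals $s^{-1}\int\ell'(z)\psi(z/s)\phi(z/s)\,dz$. It is positive for nonconstant $\ell$ and continuous in $\kappa$. Hence it is bounded away from zero on $[\kappa_0,1-\kappa_0]$.
\end{proof}

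\section{Proofs for the Results in Section~\ref{sec:implications}}\label{app:implications}

\subsection{Proof of Corollary~\ref{cor:se}}

\begin{proof}
Put $Z_J:=n^{1/3}(\hR_J-R(\hb))$. By Theorem~\ref{thm:mse}, there is $c_1>0$ with $\|Z_1\|_{L_2}\ge3c_1$ for large $n$. Since $V_J\le CJ^{-1/3}$, we can fix $J$ such that $\|Z_J\|_{L_2}\le c_1$ for large $n$.

For $i\in I_k$, the fits $\hb_{-\{i\}}$ and $\hb_{-I_k}$ are independent of $(x_i,y_i)$. By Theorem~\ref{thm:stability} and the triangle inequality, their distance is $O(n^{-1/3})$ in every $L_m$. Regularity of $\ell$ and H\"older's inequality show that their losses at $(x_i,y_i)$ differ by $O(n^{-1/3})$ in $L_4$. The fewer than $J$ observations outside the folds contribute $O(1/n)$ to $\hR_1-\hR_J$ in $L_4$. Thus $\|Z_1-Z_J\|_{L_4}\le C$.

Let $E:=\{|Z_1|\ge c_1\}$. Then
\[
3c_1\le\|Z_1\|_{L_2}\le c_1+\|Z_J\|_{L_2}+\|(Z_1-Z_J)\mathbf 1_E\|_{L_2}\le2c_1+C\,\PP(E)^{1/4}.
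\]
This proves the first assertion.

For the second, apply Theorem~\ref{thm:mse} and Lemma~\ref{lem:key}(a) to the regular losses $\ell$ and $\ell^2$. The first two empirical moments of the leave-one-out losses differ from $\E\,\ell(sG)$ and $\E\,\ell(sG)^2$ by quantities that tend to zero in probability.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:plugin}}

\begin{proof}
Apply Lemma~\ref{lem:typical} to the full sample with $f=0$. Since $F(\hb)=\ip ur=\sigma H$, property (T1) gives $\hat s=\sigma(\hb)+\tO(n^{-1/2})$. The moments of $\hat s$ are bounded because $F(\hb)\le F(0)$. The claim follows because $\sigma\mapsto\E\,\ell(\sigma G)$ is locally Lipschitz with polynomial growth.
\end{proof}

\end{document}
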